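# A short proof of the Manipulator guarantees against opponents with bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Powers and Shoham stated that their Manipulator algorithm learns an ε-best response to opponents with bounded memory, does well in self-play, and secures its maximin value against anyone. We give a short, complete proof for two-player repeated games with known payoffs, measuring self-play against undominated equilibria of the stage game. We keep the algorithm's control flow and specify the subroutines that were only described informally. One application of the Azuma–Hoeffding inequality controls all sampling error. The training period is polynomial in $1/\epsilon$, $1/\delta$ and $(|A|/\lambda)^k$, where $A$ is the set of outcomes, $k$ is the memory bound, and $\lambda$ is a known lower bound on the opponent's action probabilities ($\lambda=1$ if it reacts only to the agent's actions).

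## 1 Introduction

Several sets of criteria have been offered for learning in repeated games. [Bowling and Veloso, 2002] and [Conitzer and Sandholm, 2003] ask for convergence in self-play and a best response to stationary opponents. [Powers and Shoham, 2005a] ask instead for three payoff guarantees, which their MetaStrategy algorithm is designed to meet when the target opponents are stationary. Each guarantee concerns the average reward after a training period, and must hold with probability at least $1-\delta$.

**Targeted Optimality:** *If the opponent belongs to the target class, the average is at least the best-response value minus ε.*

**Compatibility:** *If the opponent is a copy of the algorithm, the average is at least the payoff of a Nash equilibrium, undominated among Nash equilibria, minus ε.*

**Safety:** *Whatever the opponent does, the average is at least the security value minus ε.*

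Theorem 1 of [Powers and Shoham, 2005b] asserts all three for Manipulator, with bounded-memory opponents as the target class. The argument there is an outline. It refers to the proof for MetaStrategy and describes a long sequence of Hoeffding bounds. We know of no written-out proof for Manipulator.

The closest complete analyses treat other algorithms. [Powers *et al.*, 2007] develop a modular framework that extends to many players. The CMLeS algorithm of [Chakraborty and Stone, 2010; 2014] combines targeted optimality and safety with convergence to equilibrium. Related regret guarantees appear in [DiGiovanni and Tewari, 2022] and [Liu *et al.*, 2026].

Three things keep our proof short. First, a single event controls every statistic of the play, including statistics chosen after seeing the data. Second, one telescoping sum evaluates the best response, the learned response and self-play. Third, the maximin fallback is with high probability never used against a target opponent or a copy, so it can be deleted from those analyses.

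The tools are standard. Combining the average-reward optimality equation [Puterman, 1994] with a diameter bound and a martingale inequality follows [Jaksch *et al.*, 2010]. Windowed averages and generous tie-breaking are ideas from MetaStrategy, and Godfather is due to [Littman and Stone, 2001].

## 2 Environment

Two players repeat a known finite game with outcomes $A=A_1\times A_2$, where $|A|\ge2$, and observe each other's actions. The rewards $R_1,R_2$ are scaled to $[0,1]$ and extended bilinearly to mixed actions. We describe the agent as player 1; player 2's version is symmetric.

Let $v_i$ be player $i$'s security value. By the minimax theorem there are punishments $z_1,z_2$ with $R_2(z_1,b)\le v_2$ and $R_1(a,z_2)\le v_1$ for all actions $a,b$.

In Compatibility, "equilibrium" means an equilibrium of the stage game. (The same criterion is claimed for MetaStrategy, whose self-play is confined to stationary policies.) Fix the payoff vector $w$ of an equilibrium that no other equilibrium Pareto dominates, for instance one maximizing $w_1+w_2$. Note that $w_i\ge v_i$.

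We write $d$ for total variation distance. If a function takes values in $[0,\ell]$, its means under $\mu$ and $\nu$ differ by at most $\ell\,d(\mu,\nu)$.

## 3 Adaptive Opponents

Fix $k\ge1$ and $\lambda\in(0,1]$. The *view* $s_u$ in round $u$ is the list of the last $k$ outcomes if $\lambda<1$, and of the agent's last $k$ actions if $\lambda=1$. A *table* $F$ assigns a mixed action $F(s)$ of the opponent to each view.

If $\lambda<1$, the *target tables* are those giving every action probability at least $\lambda$. If $\lambda=1$, all tables are target tables. The opponent's default history for the first $k$ rounds is arbitrary.

Let $V_{BR}$ be the supremum, over the agent's strategies, of the limit superior of its expected average reward against $F$. Playing maximin shows that $V_{BR}\ge v_1$.

A table makes the game a Markov decision process on views, to which the following classical fact applies.

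**Lemma 1** *Consider a finite Markov decision process with rewards in $[0,1]$, in which any state can be reached from any other in expected time at most $L$. There are a number $g$ and a function $h$ with values in $[0,L]$ such that, for all states $s$,*
$$g+h(s)=\max_a E[\,r+h(s')\mid s,a\,].$$

*Proof.* Let $V$ be the optimal value with discount $\beta<1$, so that $V(s)=\max_aE[r+\beta V(s')\mid s,a]$ and $0\le V\le1/(1-\beta)$. From $s$, travel to a maximizer of $V$ in a time $N$ with $EN\le L$. Then
$$V(s)\ge E[\beta^N]\max V\ge(1-(1-\beta)L)\max V\ge\max V-L.$$
So $h=V-\min V$ lies in $[0,L]$ and $g=(1-\beta)\min V$ lies in $[0,1]$. They satisfy $g+h(s)=\max_aE[r+\beta h(s')\mid s,a]$. Let $\beta\to1$ along a sequence on which $(g,h)$ converges. ∎

For a target table, any $L\ge k/\lambda^k$ will do. To reach a given view, the agent repeats its own $k$ actions from that view, and each attempt succeeds with probability at least $\lambda^k$.

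## 4 A Manipulative Algorithm

Figure 1 restates the control flow of Manipulator.

```
1. Set strategy := StochGodfather and play it for τ1 rounds.
2. In each of the next τ2 rounds:
     if AvgValue < V_Godfather − ε1, toss a coin that,
       with probability p, sets strategy := MemBR;
     play strategy.
3. Call opponentInTargetSet.
     If true: play MemBR for τ1 rounds and call it again;
       bestStrategy := MemBR if true, and strategy if false.
     If false: bestStrategy := StochGodfather if
       strategy = StochGodfather and AvgValue > V_Godfather − ε1,
       and MemBR otherwise.
4. In each remaining round, play maximin if
     AvgValue < V_security − ε0, and bestStrategy otherwise.
```

Figure 1: The four phases of Manipulator.

A proof requires exact parameters and subroutines. The choices below are ours.

**Parameters.** Given $\epsilon,\delta\in(0,1)$, set
$$\eta=\frac1{\lceil10/\min(\epsilon,\delta)\rceil},\quad M=\Big(\frac{|A|}\lambda\Big)^k,\quad L=\frac M{\eta^2},\quad \sigma=\frac{\eta^3}{8M^2},\quad n=\lceil\sigma^{-5}\rceil,$$
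$$\tau_1=n/\eta,\qquad\tau_2=n/\eta^3,\qquad p=\eta/n,\qquad\epsilon_1=2\eta,\qquad\epsilon_0=8\eta .$$
Phase 3 is over by round $T=2\tau_1+\tau_2\le2n/\eta^3$. We will use $k\le M\le n$, $L\ge k/\lambda^k$ and $\sigma n\ge1$.

AvgValue is the average reward over the last $n$ rounds in phases 2 and 3, and over all past rounds in phase 4.

**StochGodfather.** A *deal* is a mixed action for its proposer together with a target action for the other player. Fix deals $(x,b^*)$ for player 1 and $(a^*,y)$ for player 2, known to both, such that:

- (D1) Each deal pays each player $i$ at least $w_i$.
- (D2) One round of punishment deters deviations. That is, for all $a,b$,
$$R_2(x,b)+R_2(z_1,b^*)\le2R_2(x,b^*),\qquad R_1(a,y)+R_1(a^*,z_2)\le2R_1(a^*,y).$$

Any such deals will serve, and some always exist. Take the equilibrium $(x,y)$ with payoff $w$, and let $b^*$ maximize $R_1(x,\cdot)$ on the support of $y$. Then $R_1(x,b^*)\ge w_1$ and $R_2(x,b^*)=w_2$, while $R_2(x,b)\le w_2$ and $R_2(z_1,b^*)\le w_2$. Choose $a^*$ symmetrically.

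Player 1's Godfather $G_1$ plays $x$ if the opponent's last action was $b^*$, and $z_1$ otherwise. In each round it *trembles* with probability $\eta$, playing uniformly instead. Its value is $V_{Godfather}=R_1(x,b^*)$. Player 2's Godfather $G_2$ is defined in the same way, and is a table.

The original paper requires fully mixed play early in the game. To provide it, cut phase 1 into $1/\eta$ blocks of $n$ rounds. The agent privately picks a block $J$, uniformly among all but the first, and plays uniformly throughout $J$.

**MemBR.** For an interval $I$ of $n$ rounds, let $\hat F_I(s)$ be the observed distribution of the opponent's actions at view $s$ during $I$. Put
$$\mathrm{err}_I(F)=\frac1n\sum_{u\in I}d\big(F(s_u),\hat F_I(s_u)\big).$$
The agent's *model* $F'$ is $G_2$ if $\mathrm{err}_J(G_2)\le\sigma$ (or if there are no target tables). Otherwise it is a target table minimizing $\mathrm{err}_J$.

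In the first case MemBR *complies*: it plays $\pi(s)=a^*$ at every view. In the second it plays an action $\pi(s)$ attaining the maximum in Lemma 1 for $F'$.

In both cases $\pi$ nearly best responds to the model. For a function $h$ on views, write
$$Q_F(s,a)=E_{b\sim F(s)}[R_1(a,b)+h(s')]-h(s),$$
where $s'$ is the next view. Then there are $g$ and $h$, with $0\le h\le L$, such that
$$Q_{F'}(s,a)\le g+\eta\quad\text{and}\quad Q_{F'}(s,\pi(s))\ge g-\eta\qquad\text{for all }s,a.\tag{1}$$

In the second case this is Lemma 1. In the first, take $g=R_1(a^*,y)$ and $c=g-R_1(a^*,z_2)\in[0,1]$. Let $h(s)$ be $c$ if the agent's last action was $a^*$, and $0$ otherwise. Without trembles, $Q(s,a^*)=g$ at every view. For $a\ne a^*$, the value $Q(s,a)$ is either $R_1(a,y)-c$, which is at most $g$ by (D2), or $R_1(a,z_2)\le v_1\le g$. Trembles change $Q$ by at most $\eta$, since $h(s')$ does not depend on $b$.

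**opponentInTargetSet.** This test returns true if $\mathrm{err}_I(F')\le\eta$, where $I$ consists of the last $n$ rounds.

**Theorem 1** *Let Manipulator be implemented as above, and let $T_0=T/\eta=O(M^{10}\eta^{-19})$. In each of the following cases, with probability at least $1-\delta$, the bound holds for the average reward over the first $t$ rounds, for all $t\ge T_0$.*

1. *Against a target table, the average is at least $V_{BR}-\epsilon$.*
2. *In self-play, the average of each player $i$ is at least $w_i-\epsilon$.*
3. *Against any opponent, the average is at least $v_1-\epsilon$.*

The original statement bounds the training period in terms of $X=|A|^k/\lambda$. So does ours, since $M\le X^k\le X^{\log_2X}$. When $\lambda=1$ or $k=1$ we have $M=X$.

## 5 Theoretical Results

We use the Azuma–Hoeffding inequality [Hoeffding, 1963; Azuma, 1967]: a martingale with $X_0=0$ and increments in $[-1,1]$ satisfies $P(|X_t|>c)\le2e^{-c^2/2t}$ for $c>0$.

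For $f:A^{k+1}\to[0,1]$, let $f_u$ be its value on the outcomes of rounds $u-k,\dots,u$, padding arbitrarily before round 1. Let $E_u$ average over the outcome of round $u$, under the mixed actions used in that round. Put $n_t=n\max(1,t/T)$. Thus $n_t=n$ for $t\le T$, and $n_t\le t$ for $t\ge n$.

**Lemma 2** *Whatever the players' strategies, with probability at least $1-\eta$ the following holds for all $t$, all intervals $I\subseteq[1,t]$ and all $f$ simultaneously:*
$$\Big|\sum_{u\in I}(f_u-E_uf_u)\Big|\le\sigma n_t.$$

*Proof.* There are $|A|^{k+1}\le M^2$ indicators of single points of $A^{k+1}$. For each one, $X_t=\sum_{u\le t}(f_u-E_uf_u)$ is a martingale, so
$$P\big(|X_t|>\sigma^2(t+T)\big)\le2e^{-\sigma^4T-\sigma^4t/2}.$$
Summed over all $t$ and all indicators, these probabilities total at most
$$4M^2\sigma^{-4}e^{-\sigma^4T}\le\eta\sigma^{-5}e^{-1/\sigma}\le\eta,$$
since $1/\sigma\ge13$. Every $f$ is a combination of the indicators with coefficients in $[0,1]$. So outside these events the sum over $I$ has absolute value at most $2M^2\sigma^2(t+T)\le\sigma n_t$. ∎

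We work on this event from now on. It has two immediate consequences.

First, let $r_u$ be one player's reward. Let $h:A^k\to[0,L]$, and let $h_u$ be its value on the $k$ outcomes before round $u$. Call $q_u=E_u[r_u+h_{u+1}]-h_u$ the *adjusted reward*. Apply Lemma 2 to $(r_u+h_{u+1})/(L+1)$ and telescope the terms in $h$. For every interval $I\subseteq[1,t]$,
$$\Big|\sum_{u\in I}r_u-\sum_{u\in I}q_u\Big|\le(L+1)\sigma n_t+L\le3L\sigma n_t\le\eta n_t.\tag{2}$$

Second, if the opponent follows a table $F$ during an interval $I\subseteq[n+1,T]$ of $n$ rounds, then
$$\mathrm{err}_I(F)\le\sigma.\tag{3}$$
Indeed, $n\,\mathrm{err}_I(F)=\sum_{u\in I}(f_u-E_uf_u)$, where $f$ indicates that the view $s$ and the opponent's action $b$ satisfy $\hat F_I(s)(b)>F(s)(b)$.

The next lemma shows that teaching costs little. A player *switches* when its coin first succeeds.

**Lemma 3** *With probability at least $1-\eta$, a player makes fewer than $n/\eta^2$ unsuccessful tosses before switching. In that case, if it has not switched by round $t_0\in[\tau_1,\tau_1+\tau_2]$, its total reward through round $t_0$ is at least $(V_{Godfather}-2\eta)t_0-2\eta\tau_2$.*

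*Proof.* The first claim holds because $(1-p)^{n/\eta^2}\le e^{-1/\eta}\le\eta$.

For the second, start at $u=t_0$ and move backwards while $u>\tau_1$. If there was no toss in round $u$, the preceding $n$ rounds averaged at least $V_{Godfather}-2\eta$; keep them and decrease $u$ by $n$. Otherwise decrease $u$ by one. At most $\tau_1+n/\eta^2\le2\eta\tau_2$ rounds are not kept, and rewards are nonnegative. ∎

We now prove the three parts of Theorem 1.

**Safety.** Let $t\ge T_0$. Let $u$ be the last round in $(T,t]$ in which the maximin clause did not apply, or $u=T$ if there is none. In either case the total reward through round $u$ is at least $(v_1-8\eta)u-T$.

In rounds $u+1,\dots,t$ the agent plays maximin. By (2) with $h=0$, it earns at least $v_1(t-u)-\eta t$ there. Since $T\le\eta t$, its average is at least $v_1-10\eta\ge v_1-\epsilon$. ∎

For the other two parts we delete the maximin clause, and apply Lemmas 2 and 3 to the resulting run. We show that each copy of the algorithm then has average at least $v_i-8\eta$ at every $t\ge\tau_1+\tau_2$. With the same random choices, the real run agrees with this one until the clause first applies. It therefore agrees forever.

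**Targeted Optimality.** Let $F$ be the opponent's table. The events of Lemmas 2 and 3 fail with probability at most $2\eta\le\delta$.

*The model is accurate.* Fix a view $(e_1,\dots,e_k)$. In each round of $J$, each possible new entry of the view has probability at least $\rho=\lambda/|A|$. Let $N_j$ count the rounds of $J$ whose view ends in $e_1,\dots,e_j$, so that $N_0=n$. Lemma 2 gives $N_{j+1}\ge\rho N_j-\sigma n-1$, where the $1$ accounts for the last round of $J$. Hence
$$N_k\ge n/M-2k\sigma n\ge n/(2M).$$

By (3) and the choice of the model, both $F$ and $F'$ have $\mathrm{err}_J\le\sigma$. The triangle inequality gives $\sum_{u\in J}d(F(s_u),F'(s_u))\le2\sigma n$. So at every view
$$d(F(s),F'(s))\le4M\sigma=\eta/(2L).$$
Together with (3), this shows that both calls of the test return true. The agent therefore teaches through some round $t_0\le\tau_1+\tau_2$ and plays MemBR ever after.

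*The response is good.* The same bound gives $|Q_F-Q_{F'}|\le(L+1)\eta/(2L)\le\eta$. By (1), $Q_F(s,a)\le g+2\eta$ for all $s,a$. Taking expectations and telescoping along any strategy of the agent shows that $V_{BR}\le g+2\eta$. So by (1) again, MemBR's adjusted reward is always at least $g-2\eta\ge V_{BR}-4\eta$.

By Lemma 3 and (2), the total reward at any $t\ge\tau_1+\tau_2$ is at least
$$\big[(V_{Godfather}-2\eta)t_0-2\eta\tau_2\big]+\big[(V_{BR}-4\eta)(t-t_0)-\eta t\big].$$
This is at least $(v_1-7\eta)t$, so the maximin clause is never used. The second bracket alone bounds the reward after round $t_0$, and for $t\ge T_0$ it is at least $(V_{BR}-6\eta)t$. ∎

**Compatibility.** Draw all the coins of phase 2 in advance. We exclude the following events, whose probabilities total at most $9\eta\le\delta$.

- The event of Lemma 2 fails, or that of Lemma 3 fails for either player: at most $3\eta$.
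- The players pick the same block $J$: at most $\eta/(1-\eta)\le2\eta$.
- Someone switches in the last $n$ rounds of phase 2: at most $2np=2\eta$.
- One player switches in a round $u$, and the other in one of the rounds $u,\dots,u+n-1$: at most $2np=2\eta$. Here the other player's coins for those rounds are independent of the first player's switching at $u$.

Each player faces the other's Godfather throughout its own block. By (3) it adopts that Godfather as its model, so for both players MemBR means complying.

If one player complies while the other plays Godfather, then from the second round on the expected rewards are within $\eta$ of the Godfather's deal. By (D1) they are at least $w_i-\eta$.

Let $t_0\le\tau_1+\tau_2$ be the last round by which neither player has switched. There are two cases.

*Someone switches*, say player 2 first. It then complies forever, whichever branch phase 3 takes. Player 1 does not switch in rounds $t_0+1,\dots,t_0+n$. From then to the end of phase 2, Lemma 2 keeps its AvgValue at least
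$$V_{Godfather}-\eta-1/n-\sigma>V_{Godfather}-\epsilon_1.$$
So it never switches, and it ends phase 2 above the threshold. It can therefore select MemBR as its bestStrategy only by passing both tests, with both players complying in between.

*Nobody switches.* By (3), both players pass the first test. Both then comply for $\tau_1$ rounds, and each selects MemBR only if it passes the second test.

After round $T$, then, play is permanently of one of three kinds.

(a) *One player complies and the other plays Godfather.* As noted, the expected rewards are at least $w_i-\eta$.

(b) *Both comply.* Then one of them, say player 1, passed its second test after $\tau_1\ge n+k$ rounds of $(a^*,b^*)$. That test saw a single view, at which $G_2$ is within $\eta$ of $y$ and the opponent always played $b^*$. Hence $d(y,b^*)\le2\eta$, and (D1) gives $R_i(a^*,b^*)\ge w_i-2\eta$ for both players.

(c) *Both play Godfather.* Then nobody switched. Under two Godfathers the outcomes form a Markov chain whose transition probabilities are at least $\eta^2/|A|\ge1/L$. Lemma 1, with a single action, gives an $h$ that makes player $i$'s adjusted reward a constant $g_i$.

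Player $i$ tossed fewer than $n/\eta^2\le\tau_2-n$ times. So some $n$ consecutive rounds within phase 2 gave it an average of at least $V_{Godfather}-2\eta\ge w_i-2\eta$. By (2), $g_i\ge w_i-3\eta$.

Now fix $t\ge\tau_1+\tau_2$. Consider the intervals $[t_0+2,\tau_1+\tau_2]$ and $[T+2,t]$, either of which may be empty. On each, player $i$'s adjusted reward is at least $w_i-3\eta$, taking $h=0$ except for the second interval in case (c). These intervals and $[1,t_0]$ miss at most $\tau_1+2\le\eta\tau_2$ of the first $t$ rounds. By Lemma 3 and (2), player $i$'s total reward is at least
$$(w_i-3\eta)t-3\eta\tau_2-2\eta t\ge(w_i-8\eta)t.$$
Since $w_i\ge v_i$, the maximin clause is never used, and the proof is complete. ∎

## 6 Discussion

The original description calls its Godfather generous, but the only floor it states for the opponent is the security value. Figure 2 shows why we use (D1) instead. The only equilibrium pays $(2,2)$, and the column player's security value is $2/3$. The deal (Up, Right) exceeds that value and leaves no profitable deviation, yet a column player who accepts it earns only 1. We also use weak inequalities, since in a constant-sum game a strict one would push the proposer below its own security value.

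| | Left | Right |
|---|---|---|
| **Up** | 1, 0 | 3, 1 |
| **Down** | 2, 2 | 4, 0 |

Figure 2: A game in which a deal above the security values can violate Compatibility (payoffs before scaling).

Two other choices deserve mention. Our Godfather keeps trembling after training, which is needed for the argument in case (c). Our MemBR takes its counts from the exploration block only. Theorem 1 concerns this implementation, and we make no claim about the code or parameter values used in the original experiments.

Beyond the existence of deals, the proof uses only that $w_i\ge v_i$. It therefore gives more whenever better deals exist. In the Prisoner's Dilemma of [Powers and Shoham, 2005b], mutual cooperation satisfies (D2), so self-play can attain the cooperative payoff. We do not claim efficiency among repeated-game equilibria in general.

Finally, our bound is quasi-polynomial in $X=|A|^k/\lambda$, and no algorithm can make it polynomial. Give each player the actions $0$ and $1$, and let the agent's reward be the opponent's action. Take an odd $k\ge5$ and $\lambda=2^{-k}$, so that $X=8^k$. The opponent starts from a history of zeros and, with probability $1-\lambda$, plays the majority of its own last $k$ actions. By symmetry and irreducibility, $V_{BR}=1/2$.

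The majority first changes only when $k$ consecutive rounds contain more than $k/2$ departures from it. Within $t=\lfloor2^{k^2/2-k-4}\rfloor$ rounds, this has probability at most $t\,2^k\lambda^{k/2}\le1/16$. The expected average is therefore at most $\lambda+1/16<3/16$. Targeted Optimality with $\epsilon=\delta=1/4$ would make it at least $3/16$. Hence $T_0>t=X^{\Omega(\log X)}$.

## 7 Conclusions and Future Work

With its subroutines specified as in Section 4, Manipulator's three guarantees follow from one concentration bound, the optimality equation, and elementary estimates on its own random choices. The result has the following limits:

1. **Setting:** As in the original theorem, there are two players, known payoffs, observed actions and undiscounted rewards.
2. **Known class:** The parameters depend on $k$ and $\lambda$.
3. **Self-play:** The benchmark is a stage-game equilibrium, and both copies must compute the same pair of deals.
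4. **Rates:** We have not optimized the exponents in $T_0$.
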